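# The Sharp Threshold for Dimension Estimation in Dependent White Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the signal dimension when the noise has scalar covariance but arbitrarily dependent coordinates, and the number of features is proportional to the sample size. The classical detection threshold $\sigma^2\sqrt c$ is then replaced by a quantity $\theta$, the square root of the norm of the normalized fourth-moment operator. We give a spectral estimator that knows neither the noise law nor $\theta$. With probability tending to one, it does not overestimate the dimension and it counts every signal eigenvalue that exceeds $\theta$ by a prescribed margin. This requires $4+\varepsilon$ bounded moments of the one-dimensional marginals, and signal eigenvalues whose squares sum to $o(n)$. Conversely, for every white noise with bounded marginal moments of all orders, there are alternatives with top signal eigenvalue arbitrarily close to $\theta$ that no method can consistently distinguish from this noise. These alternatives may couple signal and noise and need not have low rank. For Gaussian scale mixtures they can be taken of rank one.**

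## I. Introduction

Before projecting data onto their principal components, one has to decide how many components carry signal. The standard model adds white noise of variance $\sigma^2$ to a signal of dimension $r$, with $p$ features, $n$ observations and $p/n\to c$. For Gaussian data the limits of this task are known. A signal eigenvalue above $\sigma^2\sqrt c$ produces an outlying sample eigenvalue [2], [3], while a single smaller one cannot be detected consistently [16].

Consistent estimators above this level include the eigengap method [17] and the threshold and eigenrange methods of Kharouf, Rebafka and Sokolovska [11]. The latter are intended for data whose distribution is hard to specify, and the basic model in [11] prescribes only the mean and covariance of the noise. The consistency proof, however, needs the noise eigenvalues to stay near the Marchenko–Pastur interval. Whiteness does not ensure this. For multivariate Student noise, a positive fraction of them exceeds any fixed level.

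Sharp results for dependent coordinates have been obtained under concentration of projections or quadratic forms [6], [7], [9], [14], where the Gaussian picture persists. Under bounds on one-dimensional moments, covariance estimation errors are known up to constant factors [1], [21], which does not locate a threshold. Weighting methods and lower bounds are also available for independent noise entries with unequal variances [8], [10], [13]. These works do not determine how weak a signal can be found when the noise is merely white.

We answer this question under moment conditions. The threshold is
$$\theta=\Big(\frac1n\sup_{\|A\|_F=1}\mathbb E(y^tAy)^2\Big)^{1/2}.$$
*One explicit estimator comes arbitrarily close to $\theta$ for all laws with $4+\varepsilon$ bounded marginal moments*, provided the squared signal eigenvalues sum to $o(n)$. *When all marginal moments are bounded, $\theta$ is optimal for each individual noise law*, and not only for a least favorable one. The two results have a common source: the determinant of the matrix behind the estimator is, essentially, a power of a likelihood ratio.

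Several ideas are borrowed. Counting eigenvalues of a deformed matrix follows the Bethe Hessian method for networks [19], and $\theta$ is analogous to the Kesten–Stigum type thresholds of [5]. Shrinking observations according to their norm is common in robust estimation [15]. Our main lemma combines rank-one updates [4], [6], [20] with the idea of following a resolvent along a characteristic [22]. For Gaussian data, the link between likelihood ratios and determinants appears in [16].

Section II defines the estimator and proves its consistency. Section III proves the lower bounds, and Section IV concludes.

## II. A new estimator of the signal space dimension

We first describe the model and treat $\theta$ as known. We then estimate $\theta$ from the same data.

### A. Spiked model with dependent coordinates

Let $y_1,\dots,y_n$ be i.i.d. copies of $y\in\mathbb R^p$, whose law may depend on $n$, with $p/n\to c\in(0,\infty)$ and
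$$R_y=\mathbb E\,yy^t=\sigma^2I+R_s. \tag{1}$$
Here $\sigma>0$ is unknown, and $R_s\succeq0$ has nonzero eigenvalues $\alpha_1\ge\dots\ge\alpha_r$. Put $r(\alpha)=\#\{l:\alpha_l>\alpha\}$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We assume:

- **(A1)** For fixed $q>4$ and $K$, $\|\langle y,u\rangle\|_q\le K\|\langle y,u\rangle\|_2$ for all $u$.
- **(A2)** $\sum_l\alpha_l^2=o(n\sigma^4)$.

Ties, growing rank and diverging spikes are allowed. All statements are scale invariant, so the proofs take $\sigma=1$. Constants $C$ do not depend on $n$, and $n$ is taken large.

Let $y'$ be an independent copy of $y$, and put $k(y,y')=\langle y,y'\rangle/\sqrt n$. Composing the map $A\mapsto y^tAy/\sqrt n$ with its adjoint shows that
$$\theta(y)^2=\frac1n\sup_{\|A\|_F=1}\mathbb E(y^tAy)^2 \tag{2}$$
is the norm of the integral operator with kernel $k^2$. Applying (A1) twice gives $\|k\|_q\le K^2(\operatorname{tr}R_y^2/n)^{1/2}\le C\sigma^2$. Together with the choice $A=I/\sqrt p$, this yields $\sigma^2\sqrt{p/n}\le\theta\le C\sigma^2$.

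In the additive model $y=s+e$, with $\mathbb E\,ss^t=R_s$ and white noise $e$ satisfying (A1), the threshold depends asymptotically on the noise alone. Indeed, the kernels $k$ of $y$ and $e$ are bounded in $L^q$, and they differ in $L^2$ by at most $(\|R_s\|_F+2\sqrt{\operatorname{tr}R_s})/\sqrt n=o(1)$. Their squares therefore differ by $o(1)$ in $L^2$, so $\theta(y)=\theta(e)+o(1)$.

For noise with independent coordinates, $\theta\to\sigma^2\sqrt c$. For a scale mixture $e=\sigma\xi g$, with $g$ standard Gaussian and $\xi>0$ independent of $g$ with $\mathbb E\xi^2=1$,
$$\theta\longrightarrow\sigma^2\sqrt{c\,\mathbb E\xi^4}.$$
If $\xi$ is unbounded and $t$ is large, the observations with $\xi_i>t$ alone create about $n\mathbb P(\xi>t)$ sample eigenvalues above $\sigma^2t^2c/5$. No fixed threshold on the sample eigenvalues is then consistent.

### B. New estimation method when $\theta$ is known

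For $\alpha>0$ define
$$\hat R(\alpha)=\frac1n\sum_{i=1}^n\frac{y_iy_i^t}{1+|y_i|^2/(n\alpha)},\qquad \hat\sigma^2=\Big(1+\frac1{\log n}\Big)\frac1{np}\sum_{i=1}^n|y_i|^2,$$
and, with eigenvalues in decreasing order,
$$N(\alpha)=\#\{l:\lambda_l(\hat R(\alpha))>\hat\sigma^2+\alpha\}. \tag{3}$$
We estimate $r$ by $N(\alpha)$ with $\alpha$ slightly above $\theta$.

If all $|y_i|^2$ equal $p\sigma^2$, then (3) asymptotically compares the ordinary sample eigenvalues with $(\sigma^2+\alpha)(1+c\sigma^2/\alpha)$. At $\alpha=\sigma^2\sqrt c$ this is the level used by the threshold method of [11].

### C. Consistency

**Theorem 1.** *Assume (A1) and (A2), and fix $\delta\in(0,1/2)$. With probability tending to one, simultaneously for all $\alpha\in[(1+\delta)\theta,\theta/\delta]$,*
$$r((1+\delta)\alpha)\le N(\alpha)\le r.$$
*If also $\operatorname{tr}R_s=O(\sigma^2\sqrt n)$, the upper bound improves to $r(\alpha/(1+\delta))$.*

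Under the last condition, the jumps of $N$ thus locate the signal eigenvalues in this range, whatever the noise law.

The proof uses two lemmas. They concern random vectors $x$ of dimension at most $Kn$ such that
$$\|\langle x,u\rangle\|_q\le K|u|/\sqrt n\quad\text{for all }u. \tag{4}$$
For symmetric $A$ and a scalar random variable $f$, the Minkowski and Cauchy–Schwarz inequalities give
$$\|x^tAx\|_{q/2}\le\frac{K^2}n\operatorname{tr}|A|,\qquad \|\mathbb E[fxx^t]\|\le\frac{K^2}n\|f\|_2. \tag{5}$$
Write $T_x(A)=n\mathbb E[(x^tAx)xx^t]$. This map preserves positive semidefiniteness. Its norm $\|T_x\|$ with respect to $\|\cdot\|_F$ is $\theta(\sqrt n\,x)^2$.

**Lemma 1.** *Let $q>4$ and $\kappa=(q-4)/8$. Let $x,x_1,\dots,x_n$ be i.i.d., satisfying (4) and $|x|^2\le K\log^2n$, and put $\Sigma=n\mathbb E\,xx^t$. Let $M,P$ be deterministic symmetric matrices such that $\|M\|,\|M^{-1}\|\le K$, $1+x^tMx>0$ almost surely, and*
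$$I\preceq P\preceq KI,\qquad T_x(MPM)\preceq(1-1/K)P. \tag{6}$$
*Set*
$$A=M^{-1}+\Sigma-\sum_{i=1}^n\frac{x_ix_i^t}{1+x_i^tMx_i}.$$
*There is an event $\mathcal E$ of probability at least $1-Cn^{-\kappa}$, with $C=C(K,q)$, for which the following hold.*

*(a) On $\mathcal E$, $A$ is invertible and has as many negative eigenvalues as $M$.*

*(b) For each unit vector $u$, the variable $\Delta(u)=u^t(A^{-1}-M)u$ satisfies $\mathbb E[\Delta(u)^2;\mathcal E]\le C/n$ and $\mathbb P(\mathcal E,\,|\Delta(u)|>\log^{-2}n)\le Cn^{-\kappa}$.*

*(c) If $M\succ0$, then $\mathbb E[\Xi_+^2;\mathcal E]\le C$, where*
$$\Xi=\log\det(MA)+\sum_i\log(1+x_i^tMx_i)-\operatorname{tr}(M\Sigma).$$

*Proof.* Replacing $x$ by $P^{-1/2}x$ and $M$ by $P^{1/2}MP^{1/2}$ reduces the claim to $P=I$. Then (6) reads
$$n\mathbb E[|Mx|^2xx^t]\preceq\rho I,\qquad\rho=1-1/K.$$
Put $\varepsilon=(q-4)/(12q)$ and $\Lambda=n^\varepsilon$. With a constant $C_1$ chosen below, let
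$$\eta_k=n^{-2\varepsilon}(1+C_1/n)^k,\qquad\gamma_k=\Big(\frac{1+\rho}2-\frac{\rho k}n\Big)^{-1}.$$
For $k\le n+1$ the $\gamma_k$ are bounded. Also $\gamma_0>1$ and $\gamma_{k+1}-\gamma_k\ge\rho\gamma_k^2/n$.

*Step 1: a stopped process.* Add one more sample $x_{n+1}$ and set $H_0=M$. At time $k\le n+1$, stop if $\|H_{k-1}\|>\Lambda$. Otherwise define
$$G_k=(H_{k-1}^{-1}+\Sigma/n)^{-1},\qquad\Delta_k(u)=u^t(G_k-M)u.$$
Call $u$ *regular at time $k$* if, for all $j\le k$,
$$|\Delta_j(u)|\le\eta_j|u|^2,\qquad|G_ju|^2\le\gamma_j|Mu|^2.$$
Stop also if, given the past, an independent copy of $x$ is irregular with probability greater than $1/n$. Otherwise put
$$f_k(x)=\frac{\mathbf 1\{x\text{ regular at time }k\}}{1-\Delta_k(x)},\qquad H_k=G_k+f_k(x_k)\,G_kx_kx_k^tG_k.$$
For regular $x$ we have $\Delta_k(x)=o(1)$ uniformly. Hence, with norms conditional on the past,
$$\|f_k-1\|_2\le2\|\Delta_k(x)\mathbf 1\{x\text{ regular}\}\|_2+n^{-1/2}\le C\eta_k, \tag{7}$$
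where $C$ does not depend on $C_1$. If $x_k$ is regular, the Sherman–Morrison formula gives
$$H_k^{-1}=G_k^{-1}-\frac{x_kx_k^t}{1+x_k^tMx_k},\qquad\frac{\det H_k^{-1}}{\det G_k^{-1}}=\frac{1-\Delta_k(x_k)}{1+x_k^tMx_k}>0. \tag{8}$$

We drop the index on $G_k,f_k,x_k$ and write $Y=fxx^t-\Sigma/n$, whose conditional mean is $\mathbb E[(f-1)xx^t]$. Since $\|G\|\le2\Lambda$ and $H_{k-1}=G+G\Sigma H_{k-1}/n$, we have, in operator norm,
$$\begin{aligned}H_k-H_{k-1}&=GYG+O(\Lambda^3/n^2),\\ H_k^2-H_{k-1}^2&=G^2YG+GYG^2+f^2|Gx|^2Gxx^tG+O(\Lambda^4/n^2).\end{aligned} \tag{9}$$

*Step 2: fixed vectors stay regular.* Fix a unit vector $u$, and consider the steps carried out while $u$ is regular. At these steps $|Gu|\le C$ and $|G^2u|\le C\Lambda$.

By (5), (7) and (9), the conditional mean of $u^t(H_k-H_{k-1})u$ is at most $C_1\eta_k/n$ in absolute value. This fixes $C_1$. The conditional mean of $u^t(H_k^2-H_{k-1}^2)u$ is at most
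$$\frac{C\Lambda\eta_k}n+(1+o(1))\gamma_k\,\mathbb E[|Mx|^2(u^tGx)^2]\le\frac{\rho\gamma_k^2+o(1)}n|Mu|^2.$$
Both increments have conditional $L^{q/2}$ norm at most $C\Lambda/n$. By the Burkholder and Doob inequalities, their martingale parts stay within $\eta_0/2$ of zero, except with probability
$$C\big(\Lambda/(\eta_0\sqrt n)\big)^{q/2}=Cn^{-1-\kappa}.$$

Outside this exceptional event, suppose that $u$ is regular before time $k$ and that $G_k$ is defined. Summing the increments gives
$$|\Delta_k(u)|\le\frac{\eta_0}2+\frac{C_1}n\sum_{j<k}\eta_j+O(\Lambda^2/n)\le\eta_k,$$
$$|G_ku|^2\le(1+\gamma_k-\gamma_0+o(1))|Mu|^2\le\gamma_k|Mu|^2.$$
Thus
$$\mathbb P(u\text{ ever becomes irregular})\le Cn^{-1-\kappa}. \tag{10}$$
Regularity is scale invariant, so (10) can be integrated over an independent copy of $x$. By Markov's inequality, the second stopping rule is triggered with probability at most $Cn^{-\kappa}$. Since $x_k$ is independent of $G_1,\dots,G_k$, the same bound holds for the event that some $x_k$ is irregular at time $k$.

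*Step 3: the norm stays below $\Lambda$.* Let $J$ be a fixed even integer. The identity $H_{k-1}=G+G\Sigma H_{k-1}/n$ and Hölder's inequality for Schatten norms give
$$\operatorname{tr}H_{k-1}^J=\operatorname{tr}G^J+\frac Jn\operatorname{tr}(G^{J+1}\Sigma)+O(\Lambda^2/n^2)\operatorname{tr}G^J.$$
In particular, $\operatorname{tr}G^J\le2\operatorname{tr}H_{k-1}^J$.

Write $H_k=G+ww^t$ with $w=\sqrt f\,Gx$, so that $|w|^2\le C|x|^2$. In the expansion of $\operatorname{tr}H_k^J$, a term with $l\ge2$ factors $ww^t$ is a product of $l$ numbers $w^tG^jw$ whose exponents sum to $J-l$. By Hölder's and Young's inequalities, it is at most
$$|w|^{2(l-1)}\,w^t|G|^{J-l}w\le|w|^2\,w^tG^{J-2}w+|w|^{2J}.$$
Consequently,
$$\operatorname{tr}H_k^J\le\operatorname{tr}G^J+Jf\,x^tG^{J+1}x+C|x|^2x^tG^Jx+C\log^{2J}n.$$
Using (5), (7) and $\Lambda\eta_k=o(1)$, we obtain
$$\mathbb E[\operatorname{tr}H_k^J\mid\text{past}]\le(1+C/n)\operatorname{tr}H_{k-1}^J+C\log^{2J}n.$$
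The stopped process therefore satisfies $\mathbb E\operatorname{tr}H^J\le Cn\log^{2J}n$. If $J\varepsilon>1+\kappa$, the first stopping rule is triggered with probability at most $Cn^{-\kappa}$.

*Step 4: conclusions.* Let $\mathcal E$ be the event that the process never stops and that every $x_k$ is regular at time $k$. On $\mathcal E$ we have $H_n=A^{-1}$.

The segment from $H_{k-1}^{-1}$ to $G_k^{-1}$ consists of invertible matrices, because $\Lambda\|\Sigma\|<n$. So does the segment from $G_k^{-1}$ to $H_k^{-1}$: the determinant is affine along it and has the same sign at both ends, by (8). This proves (a).

For (b), let $s_k=\sup_{|u|=1}\mathbb E[\Delta_k(u)^2;\,G_k\text{ is defined}]$. By (10), the event that $u$ becomes irregular contributes at most $C\Lambda^2n^{-1-\kappa}\le C/n$. Otherwise, sum the first line of (9). Its martingale increments have $L^2$ norm at most $C/n$. Its drift at time $j$ is at most $(C/n)(\|\Delta_j(x)\|_2+n^{-1/2})$, by (7). Since $\mathbb E|x|^4\le C$,
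$$s_k\le\frac Cn+\frac Cn\sum_{j<k}s_j,$$
and hence $s_k\le C/n$. Together with (10) and $A^{-1}=G_{n+1}+O(\Lambda^2/n)$, this proves (b).

For (c), all $H_k$ are positive definite on $\mathcal E$, and (8) gives
$$\Xi=\sum_{k=1}^n\Big[\log\det(I+H_{k-1}\Sigma/n)+\log(1-\Delta_k(x_k))-\frac{\operatorname{tr}(M\Sigma)}n\Big].$$
Let $\mathbb E_x$ denote expectation over an independent copy of $x$. The first logarithm is at most $\mathbb E_x\,x^tH_{k-1}x\le\mathbb E_x\,x^tG_kx+(C/n)\mathbb E_x|G_kx|^2$. Regularity and the stopping rules give $\mathbb E_x|G_kx|^2\le C$. Thus
$$\Xi\le C-\sum_{k=1}^n\big(\Delta_k(x_k)-\mathbb E_x\Delta_k(x)\big).$$
The stopped sum is a martingale with variance at most $C\sum_ks_k\le C$. □

To apply Lemma 1 we need a matrix $P$. Suppose that $z$ satisfies (4), that $\alpha\in[1/K,K]$, and that $\|T_z\|\le\alpha^2/(1+\delta)^2$. By (5),
$$\|T_z(A)\|\le C\|A\|_F/\sqrt n. \tag{11}$$
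Hence $\|T_z^j(I)\|\le C\|T_z\|^{j-1}$ for $j\ge1$, and
$$P=\sum_{j\ge0}\alpha^{-2j}T_z^j(I)\quad\text{satisfies}\quad I\preceq P\preceq CI,\quad P-\alpha^{-2}T_z(P)=I. \tag{12}$$

**Lemma 2.** *In this setting there is $t_0>0$, depending only on $K$ and $\delta$, with the following property. Let $(z_i,m_i)$ be i.i.d. copies of $(z,m)$, where $m\ge0$. Let $M$ be symmetric with $\|M\|,\|M^{-1}\|\le K$, and put $h=m-z^tMz$. Suppose that*
$$\|M-I/\alpha\|_F\le t_0\sqrt n,\qquad h\ge-t_0,\qquad|z|^2\le K(1+h)\log^2n.$$
*Then, with probability at least $1-Cn^{-\kappa}$, the matrix*
$$F(M)-\sum_i\frac{z_iz_i^t}{1+m_i},\qquad\text{where}\quad F(M)=M^{-1}+n\mathbb E\frac{zz^t}{1+h},$$
*is invertible and has as many negative eigenvalues as $M$.*

*Proof.* Put $x=z/\sqrt{1+h}$. Then $1+x^tMx=(1+m)/(1+h)>0$, and the displayed matrix is the matrix $A$ of Lemma 1. By (11) and (12), for small $t_0$,
$$T_x(MPM)\preceq(1-t_0)^{-1}(P-I+Ct_0I)\preceq P-I/2.$$
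So Lemma 1 applies, with a larger constant in place of $K$. □

*Proof of Theorem 1.* Fix $\alpha$ in the stated interval and put $m=|y|^2/(n\alpha)$. All estimates below are uniform in $\alpha$. By (2), applying a contraction to $y$, or multiplying it by an indicator, cannot increase $\theta$.

*Upper bounds.* Take $\alpha''=0$, or $\alpha''=\alpha/(1+\delta)$ when $\operatorname{tr}R_s=O(\sqrt n)$. Let $V$ be the span of the eigenvectors of $R_s$ with eigenvalue at most $\alpha''$. Let $y_V$ be the projection of $y$ onto $V$, and $\Gamma$ the restriction of $R_s$ to $V$. With $t=\log^{-2}n$, set
$$z=\frac{y_V}{\sqrt n}\mathbf 1\{y_V^t\Gamma y_V\le nt\},\qquad M=((\alpha+t)I-\Gamma)^{-1}\succ0.$$
If $\alpha''=0$, the indicator is identically one. Otherwise, by (5), it equals one for all samples except with probability $n(C/(t\sqrt n))^{q/2}\le Cn^{-\kappa}$.

Since $M\preceq I/(\alpha+t)+C\Gamma$, we have $h\ge t|z|^2/C-Ct$. Also $\|M-I/\alpha\|_F=o(\sqrt n)$ by (A2). Thus Lemma 2 applies, and
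$$F(M)\preceq(\alpha+t)I-\Gamma+(1+Ct)(I+\Gamma)\preceq(1+\alpha+Ct)I.$$
The compression of $\hat R(\alpha)$ to $V$ lies below $F(M)$. By interlacing,
$$\lambda_{r(\alpha'')+1}(\hat R(\alpha))\le1+\alpha+C\log^{-2}n. \tag{13}$$

*Lower bound.* Let $\alpha'=(1+\delta)\alpha$, and let $\Pi$ project onto the top $r(\alpha')$ eigenvectors of $R_s$. Its rank is $o(n)$ by (A2). Choose a symmetric contraction $D$ with $DR_yD=I+\alpha'\Pi$, and put $z=Dy/\sqrt n$. With $P$ from (12) and a small constant $t>0$, set
$$M_0=(\alpha I-\alpha'\Pi)^{-1},\qquad M=(M_0^{-1}+tP)^{-1}=M_0-tM_0PM_0+O(t^2).$$
Both matrices have $r(\alpha')$ negative eigenvalues.

As $M_0\preceq I/\alpha$, the variable $h_0=m-z^tM_0z$ is nonnegative. Its mean is $o(1)$ and it is bounded in $L^{q/2}$, so $\|h_0\|_2=o(1)$. Moreover, $h=h_0+z^t(M_0-M)z\ge t|z|^2/C$ and $\|M-I/\alpha\|_F\le(Ct+o(1))\sqrt n$. Thus Lemma 2 applies. Using $1/(1+h)\ge1-h$, then (5), (11) and (12), we find
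$$\begin{aligned}F(M)&\succeq(1+\alpha)I+tP-tT_z(M_0PM_0)-(Ct^2+o(1))I\\&\succeq(1+\alpha+t-Ct^2-o(1))I.\end{aligned}$$
By Lemma 2, $D\hat R(\alpha)D-F(M)$ has $r(\alpha')$ positive eigenvalues. Since $D$ is a contraction, for small $t$ we obtain
$$\lambda_l(\hat R(\alpha))\ge1+\alpha+t/2\qquad\text{for }l\le r(\alpha'). \tag{14}$$

*Uniformity.* Each of (13) and (14) fails with probability $O(n^{-\kappa})$. They therefore hold simultaneously on a grid of mesh $\log^{-2}n$, with probability tending to one. The matrix $\hat R(\alpha)$ increases with $\alpha$ and $r(\cdot)$ decreases, so they extend to the whole interval with an additional error $\log^{-2}n$. Finally, by Chebyshev's inequality and (A2),
$$1+\frac1{2\log n}\le\hat\sigma^2\le1+o(1)$$
with probability tending to one. Comparing with (3) completes the proof. □

### D. Consistent estimator of the threshold $\theta$

Let $\hat\theta^2$ be the operator norm of the $n\times n$ matrix with zero diagonal and off-diagonal entries $\langle y_i,y_j\rangle^2/n^2$. The following statement is a version, for laws depending on $n$, of a result of Koltchinskii and Giné [12].

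**Theorem 2.** *Under (A1) and (A2), $\hat\theta/\theta\to1$ in probability.*

*Proof.* Replace the kernel $k^2$ by $\min(k^2,L)$. Since $\|k\|_q\le C$, the integral operator changes by at most $CL^{1-q/4}$ in Hilbert–Schmidt norm. The same bound holds for the root mean square Frobenius change of the matrix. So it suffices to treat kernels bounded by a fixed $L$.

For such a kernel, let $\mathcal K$ be the operator and $\hat{\mathcal K}$ the matrix, and fix an even $J$. Terms with repeated indices contribute $O(1/n)$ to $\operatorname{tr}\hat{\mathcal K}^J$. Up to a factor $1+O(1/n)$, the remaining terms form a bounded U-statistic with mean $\operatorname{tr}\mathcal K^J$. Hence $\operatorname{tr}\hat{\mathcal K}^J-\operatorname{tr}\mathcal K^J\to0$ in probability. Both operators satisfy $\|\cdot\|^J\le\operatorname{tr}(\cdot)^J\le L^2\|\cdot\|^{J-2}$. Letting $J\to\infty$ shows that their norms differ by $o_{\mathbb P}(1)$. □

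### E. A procedure when $\theta$ is unknown

Fix a margin $\delta>0$ and define
$$\hat r=N((1+\delta)\hat\theta). \tag{15}$$
This takes two eigenvalue computations and does not use $\sigma$, $K$ or $q$.

**Corollary.** *Under (A1) and (A2),*
$$\mathbb P\big(r((1+2\delta)\theta)\le\hat r\le r\big)\longrightarrow1.$$
*In particular, $\hat r$ is consistent if $r=0$ or $\alpha_r>(1+2\delta)\theta$.*

*Proof.* Combine Theorem 2 with Theorem 1, applied with a sufficiently small margin. □

## III. Optimality of the threshold

### A. Arbitrary white noise

**Theorem 3.** *Let $\mu_n$ be the law of a vector $e\in\mathbb R^p$, where $p/n\to c\in(0,\infty)$ and $\mathbb E\,ee^t=I$. Suppose that $\sup_n\sup_{|u|=1}\|\langle e,u\rangle\|_q<\infty$ for every $q$. Put $\theta=\theta(e)$ and fix $\delta\in(0,1)$.*

*There is $c_0>0$ with the following property. For any estimator $\tilde r$ with $\mu_n^{\otimes n}(\tilde r=0)\ge1/2$, there are laws $\nu_n$ satisfying (1), (A2), and (A1) for every $q$, such that for large $n$*
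$$\sigma^2(\nu_n)=1+o(1),\qquad\theta(\nu_n)=\theta+o(1),\qquad\alpha_1(\nu_n)\ge(1-\delta)\theta,$$
$$\nu_n^{\otimes n}(\tilde r=0)\ge c_0.$$

The estimator $\tilde r$ may depend on $\mu_n$. Thus even exact knowledge of the null law does not allow the factor $1+2\delta$ in the corollary to be replaced by a constant below one.

*Proof.* We tilt $\mu_n$ in a random direction, chosen so that the likelihood ratio is essentially a Gaussian integral.

*Step 1: truncation and a resolvent.* Put $x=e\,\mathbf 1\{|e|^2\le Ln\}/\sqrt n$. This truncation changes the kernel $k^2$ by at most $CL^{-1/4}$ in $L^2$. Fix $L$ so that $\bar\theta=\theta(\sqrt n\,x)\ge(1-\delta/3)\theta$. Set
$$a=(1+\delta/3)\bar\theta,\qquad M=I/a,\qquad m=|x|^2/a,\qquad\Sigma=n\mathbb E\,xx^t.$$
Lemma 1 applies for every $q>4$, with $P$ from (12) for $z=x$ and $\alpha=a$. Write $G=A^{-1}$.

We also apply Lemma 2 to $M_t=(aI-tP)^{-1}$, for a small constant $t>0$. Since $|x|^2\le L$, we have $h=-t\,x^tPx/a^2+O(t^2)$ uniformly. By (12),
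$$F(M_t)=aI+\Sigma-tI+O(t^2).$$
Hence $A\succeq(t/2)I$. There is therefore a constant $C_0$ such that $0\prec G\preceq C_0I$ with probability tending to one.

*Step 2: the tilt.* Let $\omega$ be a standard normal variable, and put $U^2=32(1+C_0L)\log n$. For $v\in\mathbb R^p$, define
$$\ell_v(x)=\mathbb E_\omega\big[\mathbf 1\{|\omega|\le U\}\exp(\omega\langle v,x\rangle-\omega^2m/2)\big],\qquad Z_v=\mathbb E_x\ell_v(x),$$
and let $d\nu_v=Z_v^{-1}\ell_v\,d\mu_n$. Without the indicator, $\ell_v$ would equal
$$\ell_v^\infty(x)=(1+m)^{-1/2}\exp\frac{\langle v,x\rangle^2}{2(1+m)}.$$
Define the remainder $\epsilon_v(x)=\ell_v(x)-1-(\langle v,x\rangle^2-m)/2$.

Let $v\sim\mathcal N(0,S)$, where $S$ is fixed and has bounded norm. We will use both $S=G$ and $S=M$. For two points $x,x'$ put
$$\Delta=x^t(S-M)x,\qquad\Delta'=x'^t(S-M)x',\qquad\chi=x^tSx'.$$
Let $W_j(x)$ be the $j$th Wick power of $\langle v,x\rangle$, so that $\mathbb E_vW_j(x)W_{j'}(x')=j!\,\chi^j\mathbf 1\{j=j'\}$. Then
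$$\ell_v(x)=\sum_{j\text{ even}}\frac{b_jW_j(x)}{j!},\qquad b_j=\mathbb E[\mathbf 1\{|\omega|\le U\}\,\omega^j\exp(\omega^2\Delta/2)],$$
while $\langle v,x\rangle^2-m=\Delta+W_2(x)$. If $|\Delta|\le1/\log n$, then
$$|b_0-1-\Delta/2|\le C(\Delta^2+1/n),\qquad|b_2-1|\le C(|\Delta|+1/n),\qquad b_j^2\le Cj!.$$
Consequently, when $|\Delta|,|\Delta'|\le1/\log n$ and $|\chi|\le1/2$,
$$|\mathbb E_v\,\epsilon_v(x)\epsilon_v(x')|\le C(\Delta^2+\chi^2+1/n)(\Delta'^2+\chi^2+1/n). \tag{16}$$

For all $x$ we have $\mathbb E_v\ell_v(x)^2\le\exp(2U^2\|S\|L)$. So the left side of (16) never exceeds $n^{C_2}$, for a constant $C_2$. For independent $x,x'$, we also have $\|\chi\|_q\le C_q/\sqrt n$ for every $q$, even conditionally on $x$. Pairs with $|\chi|>1/2$ thus have probability smaller than any power of $1/n$, and are negligible below.

*Step 3: the likelihood ratio.* Let $\bar\nu=\int\nu_v^{\otimes n}\,\mathcal N(0,M)(dv)$, and let $\mathcal L$ be its density with respect to $\mu_n^{\otimes n}$. When $G\succ0$, collecting the quadratic terms in $v$ gives the exact identity
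$$\mathcal L=\exp(-\Xi/2)\;\mathbb E_{v\sim\mathcal N(0,G)}\Big[\prod_i\frac{\ell_v(x_i)}{\ell_v^\infty(x_i)}\exp\Big(\frac{v^t\Sigma v-\operatorname{tr}(M\Sigma)}2-n\log Z_v\Big)\Big]. \tag{17}$$

Apply Lemma 1(b) and (c) with $q$ so large that $\kappa>C_2+3$. By Markov's inequality, with $\mu_n^{\otimes n}$-probability at least $3/4$ we have $0\prec G\preceq C_0I$, $\Xi\le C$ and, for $S=G$,
$$\mathbb E_x\Delta^2\le C/n,\qquad\mathbb P_x(|\Delta|>1/\log n)\le n^{-C_2-2}.$$
Fix such a sample. Integrating (16) over $x,x'$ gives $\mathbb E_v(\mathbb E_x\epsilon_v)^2\le C/n^2$. Also,
$$n\log Z_v\le n(Z_v-1)=\frac{v^t\Sigma v-\operatorname{tr}(M\Sigma)}2+n\,\mathbb E_x\epsilon_v.$$
So the exponential inside the expectation in (17) exceeds a positive constant, with $v$-probability at least $3/4$.

The ratio $\ell_v(x)/\ell_v^\infty(x)$ is the probability that a normal variable with mean $\langle v,x\rangle/(1+m)$ and variance $1/(1+m)$ lies in $[-U,U]$. With $v$-probability $1-o(1)$, all $|\langle v,x_i\rangle|$ are at most $U/2$. The product in (17) is then $1-o(1)$.

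We conclude that $\mu_n^{\otimes n}(\mathcal L\ge c_1)\ge3/4$ for a constant $c_1>0$. Therefore
$$\bar\nu(\tilde r=0)\ge c_1/4. \tag{18}$$

*Step 4: the tilted laws contain a signal.* Now let $v\sim\mathcal N(0,M)$. Then $\Delta=0$ and $\chi=\langle x,x'\rangle/a$. The Wick expansion gives
$$|\mathbb E_v(\ell_v(x)-1)(\ell_v(x')-1)|\le C(\chi^2+1/n)\qquad\text{for }|\chi|\le1/2.$$
Hence $Z_v=1+o_{\mathbb P}(1)$. The same bound yields
$$\mathbb E_v\Big\|\frac1n\mathbb E_e[(\ell_v-1)\,ee^t\otimes ee^t]\Big\|_F^2\le C\,\mathbb E\Big[\frac{\langle e,e'\rangle^4}{n^2}\Big(\chi^2+\frac1n\Big)\Big]+o(1)=o(1),$$
so $\theta(\nu_v)=\theta+o_{\mathbb P}(1)$. Similarly, (16) gives
$$\mathbb E_v\|\mathbb E_e[\epsilon_v\,ee^t]\|_F^2\le C\,\mathbb E[\langle e,e'\rangle^2(\chi^2+1/n)^2]+o(1)=o(1).$$
The second-moment matrix $R_v$ of $\nu_v$ therefore satisfies, in operator norm,
$$Z_vR_v=I+X+o_{\mathbb P}(1),\qquad X=\frac n2\,\mathbb E_x[W_2(x)\,xx^t]. \tag{19}$$

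Let $\tau_1\ge\tau_2\ge\dots\ge0$ be the eigenvalues of $T_x$, and put $\bar k(x,x')=\sqrt n\langle x,x'\rangle$. Then $\tau_1=\bar\theta^2$ and $\sum_l\tau_l^2=\mathbb E\bar k^4\le C$. We claim that, for each fixed $j\ge3$,
$$\operatorname{tr}X^j=\sum_l(\tau_l/a)^j+o_{\mathbb P}(1). \tag{20}$$

By Wick's formula, $\mathbb E_v\operatorname{tr}X^j$ is $(2a)^{-j}$ times a finite sum of expectations of products of $\bar k$ over multigraphs. Each multigraph has $j$ vertices, which carry independent copies of $x$. Its edges are those of a $j$-cycle, together with a loopless pairing of two further half-edges at each vertex.

The integral operator with kernel $\bar k$ has norm at most $n^{-1/2}$, and all conditional moments of $\bar k$ are bounded. If two vertices are joined by exactly one edge, conditioning on the other vertices shows that the term is $O(n^{-1/2})$. Otherwise, the pairing doubles every edge of the cycle. There are $2^j$ such pairings, and each contributes $\sum_l\tau_l^j$. This computes the mean in (20). The same argument with two disjoint cycles computes the second moment, and (20) follows.

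By (20), the measures $\sum_l\lambda_l(X)^4\delta_{\lambda_l(X)}$ and $\sum_l(\tau_l/a)^4\delta_{\tau_l/a}$ have asymptotically equal moments. Their masses and supports are bounded with probability tending to one. Polynomial approximation then gives
$$\lambda_p(X)=o_{\mathbb P}(1),\qquad\lambda_1(X)\ge\bar\theta^2/a-o_{\mathbb P}(1).$$
Moreover, $\|X\|_F^2\le(p\operatorname{tr}X^4)^{1/2}=o_{\mathbb P}(n)$ and $\bar\theta^2/a\ge(1-2\delta/3)\theta$. Take $\sigma^2(\nu_v)=\lambda_p(R_v)$. By (19), on a set of $v$ of probability $1-o(1)$, the laws $\nu_v$ satisfy (1), (A2) and the three assertions on $\sigma^2$, $\theta$ and $\alpha_1$.

*Step 5: moments.* Choose a constant $\beta>0$ such that $\beta m\le1/2$ always. A Gaussian integral gives $\mathbb E_v\ell_v^\infty(x)^{1+\beta}\le C$. By Markov's inequality, $\mathbb E_x\ell_v^{1+\beta}\le C'$ outside a set of $v$ of probability $c_1/16$. For the remaining $v$ in the set from Step 4, Hölder's inequality gives (A1) for $\nu_v$, for every $q$.

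In total we have discarded a set of $v$ of probability at most $c_1/8$. By (18), some remaining $v$ satisfies $\nu_v^{\otimes n}(\tilde r=0)\ge c_1/8$. □

### B. A signal of dimension one

The alternatives in Theorem 3 may have further, weaker signal eigenvalues. For scale mixtures this can be avoided by the standard second moment method, as used in [18].

**Theorem 4.** *Let $p/n\to c\in(0,\infty)$, and let $\mu_n$ be the law of $\xi g$. Here $\xi>0$ has a fixed law with $\mathbb E\xi^2=1$ and $\mathbb E\xi^q<\infty$ for some $q>4$. Fix $0<\alpha<\sqrt{c\,\mathbb E\xi^4}$.*

*If $\mu_n^{\otimes n}(\tilde r=0)\to1$, there are centered laws $\nu_n$ satisfying (A1), with $\sigma=1$, $r=1$, $\alpha_1=\alpha$ and $\theta(\nu_n)\to\sqrt{c\,\mathbb E\xi^4}$, such that $\nu_n^{\otimes n}(\tilde r=0)\to1$.*

*If $\xi^2\ge\alpha$ almost surely, then $\nu_n$ is the law of a Gaussian signal plus independent white noise, as in [11].*

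*Proof.* Put $\zeta=\min(\xi^2,L)$, with $L$ so large that $\alpha^2<c\,\mathbb E\zeta^2$, and let $\beta=\alpha/\mathbb E\zeta^2$. For a unit vector $v$ and an independent random sign $\omega$, set
$$y=\xi g+\sqrt\beta\,\omega\zeta v.$$
This vector has covariance $I+\alpha vv^t$ and satisfies (A1). Its threshold has the stated limit by Section II-A.

Take $v$ uniform on the sphere and condition on $\xi_1,\dots,\xi_n$, whose law is the same under both hypotheses. With $v'$ an independent copy of $v$, the second moment of the likelihood ratio is
$$\mathbb E\prod_i\cosh\Big(\frac{\beta\zeta_i^2}{\xi_i^2}\langle v,v'\rangle\Big)\le\mathbb E\exp\Big(\frac{\beta^2\langle v,v'\rangle^2}2\sum_i\zeta_i^2\Big)\le\Big(1-\frac{\beta^2}p\sum_i\zeta_i^2\Big)^{-1/2},$$
whenever the last bracket is positive. We used that the even moments of $\sqrt p\langle v,v'\rangle$ are at most those of a standard normal variable. The bracket converges to $1-\alpha^2/(c\,\mathbb E\zeta^2)>0$. By Cauchy–Schwarz, the event $\{\tilde r\ne0\}$ has vanishing probability under the mixture, and hence along some sequence $v_n$.

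If $\xi^2\ge\alpha$, then $y$ has the law of $s+e$, where $s\sim\mathcal N(0,\alpha vv^t)$ is independent of
$$e=(\xi^2I-\alpha vv^t)^{1/2}g+\sqrt\beta\,\omega\zeta v,$$
and $\mathbb E\,ee^t=I$. □

## IV. Conclusion

Under marginal moment conditions, the dependence between noise coordinates affects the detection limit through the single number $\theta$. Under (A1) and (A2), the estimator (15) counts all signal components above $(1+2\delta)\theta$ without overestimating the dimension, with probability tending to one. For each white noise with bounded marginal moments of all orders, no estimator can offer this guarantee at a level below $\theta$ by a fixed factor.

Two questions remain. One is whether Theorem 3 holds with only $4+\varepsilon$ moments, as Theorem 4 does. The other is how much can be gained by assuming an independent signal of exactly low rank. Theorem 4 shows that nothing is gained for scale mixtures with $\xi^2\ge\sqrt{c\,\mathbb E\xi^4}$.

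## References

[1] P. Abdalla and N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494, 2022.

[2] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

[3] J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 97, 2006.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[5] C. Bordenave, S. Coste, and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 23, 2023.

[6] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 170, 2018.

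[7] G. Chen and X. Lyu. Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416, 2026.

[8] D. De and D. Kunisky. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541, 2025.

[9] Z. Fan, R. Ma, E. Paquette, and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.

[10] D. Hong, F. Yang, J. A. Fessler, and L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*, 5, 2023.

[11] M. Kharouf, T. Rebafka, and N. Sokolovska. Consistent spectral methods for dimensionality reduction. In *EUSIPCO*, 2018.

[12] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

[13] B. Landa, T. T. C. K. Zhang, and Y. Kluger. Biwhitening reveals the rank of a count matrix. arXiv:2103.13840, 2021.

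[14] R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

[15] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 46, 2018.

[16] A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 41, 2013.

[17] D. Passemier and J. F. Yao. On determining the number of spikes in a high-dimensional spiked population model. *Random Matrices Theory Appl.*, 1, 2012.

[18] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 46, 2018.

[19] A. Saade, F. Krzakala, and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. In *NIPS*, 2014.

[20] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41, 2013.

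[21] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.

[22] P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 24, 2019.
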